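\documentclass[onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A logarithmic law for the worst-case quasi-consensus of the Friedkin-Johnsen model on networks with a given eigenvalue gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the susceptibility matrix of the Friedkin-Johnsen model tends to the identity along a fixed direction, the final opinions differ by at most a constant times the largest immunity to influence. We find how this constant depends on the direction, in the worst case over irreducible networks of $n$ agents whose non-Perron eigenvalues are at distance at least $d\in(0,1]$ from $1$. Suppose that at least two immunities are positive, and let $\ell$ be the logarithm of the ratio between the largest one and the mean of the others. The best constant has order $d^{-1}(1+n/(1+\ell))$, and it is asymptotic to $n/(d\ell)$ when $\ell\to\infty$ and $\ell=o(n)$. Hence two equally stubborn agents can cause as much disagreement as $n$ of them, up to a factor of about $\ln n$. The lower bound comes from an explicit family of networks. Matching bounds are also proved for immunities that are not small.
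\end{abstract}

\section{Introduction}
This paper is about the Friedkin-Johnsen (FJ) model~\cite{Friedkin}, which we write as
\begin{equation}\label{eq:FJ}
y(k+1)=(I-\Sigma)Wy(k)+\Sigma y_0\,,\qquad y(0)=y_0\in[0,1]^n\,.
\end{equation}
The vector $y$ collects the opinions of $n$ agents, and the influence matrix $W$ is row stochastic and irreducible. The matrix $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ contains the \emph{immunities} of the agents, so that $I-\Sigma$ is the susceptibility matrix. The opinions tend to $\bar y=Hy_0$, where $H=[I-(I-\Sigma)W]^{-1}\Sigma$, and we measure their disagreement by
\[
\Delta(W,\Sigma)=\max_{y_0\in[0,1]^n}\,\max_{i,j}\,|\bar y_i-\bar y_j|\,.
\]

Write $\Sigma=\sigma_M\tilde\Sigma$ with $\sigma_M=\max_i\sigma_i$, and let $\alpha^T$ be the left Perron vector of $W$, with $\alpha^T\one=1$. Extending the case $\tilde\Sigma=I$ treated in~\cite{Prosku}, Pironti~\cite{Pironti} proved that, for a fixed $W$ and a fixed positive direction $\tilde\Sigma$,
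\begin{equation}\label{eq:Pironti}
H=\bar H+\bigO(\sigma_M)\,,\qquad \bar H=\frac{\one\alpha^T\tilde\Sigma}{\alpha^T\tilde\Sigma\one}\,.
\end{equation}
Thus the \emph{quasi-consensus} condition $\Delta\le M\sigma_M$ holds for small $\sigma_M$, with an unspecified constant $M$. The estimates in~\cite[Lemma~4]{Pironti} involve the number of agents, the direction, and the distance $d$ between $1$ and the other eigenvalues of $W$. We ask for the best $M$ that these three data can guarantee.

The best previous answer known to us ignores the direction. Seneta~\cite{Seneta} bounded the ergodicity coefficient of the group inverse of $I-W$ by the sum of $(1-\lambda)^{-1}$ over the eigenvalues $\lambda\ne1$, which gives $M=\bigO(n/d)$. One may hope for much more when only a few agents are stubborn. In that situation Acemo\u{g}lu et al.~\cite{Acemoglu} showed that most agents nearly agree, under an assumption on the mixing time. Heterogeneous immunities are also studied in~\cite{Xu,Shirzadi}, for undirected networks and quadratic measures of disagreement.

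We will show that the direction helps only logarithmically. For $0<d\le1$ and $\tr\tilde\Sigma>1$, the best constant is, up to absolute factors,
\begin{equation}\label{eq:law}
\frac1d\left(1+\frac{n-1}{1+\tilde\ell}\right),\qquad \tilde\ell=\ln\frac{n-1}{\tr\tilde\Sigma-1}\,.
\end{equation}
The expression is asymptotically exact when $\tilde\ell\to\infty$ and $\tilde\ell=o(n)$. So, for large $n$, the order $n/d$ can be improved if and only if $\tr\tilde\Sigma=o(n)$. With two equally stubborn agents and $n-2$ fully susceptible ones, the best constant is still $(1+o(1))\,n/(d\ln n)$. A constant independent of $n$ requires one agent to be exponentially more stubborn than all the others. These statements follow from Theorem~\ref{thm:main}, which holds for every $\sigma_M\in(0,1)$.

The lower bound uses networks whose non-Perron eigenvalues all equal $1-d$. The closest earlier example is due to Mehta and Schulman~\cite{Mehta}, who built doubly stochastic matrices with all non-Perron eigenvalues zero and edge expansion at most $n^{-1/2}$. Most of our work goes into proving that no network with the same gap is substantially worse than ours.

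Section~\ref{sec:prel} collects the tools and reduces the upper bound to the study of a determinant. Section~\ref{sec:main} contains the construction and the main theorem. Section~\ref{sec:num} evaluates the construction numerically, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prel}
Throughout, $n\ge2$ and $N=n-1$. We write $e_i$ for the $i$-th unit vector, $\one$ for the vector of ones, $\adj$ for the adjugate, and $\|\cdot\|$ for the maximum absolute row sum. Inequalities between vectors or matrices are entrywise.

\begin{assumption}\label{ass:W}
$W\in\mathbb{R}^{n\times n}$ is row stochastic and irreducible, $0<d\le1$, and every eigenvalue $\lambda\ne1$ of $W$ satisfies $|1-\lambda|\ge d$. The set of these matrices is denoted by $\mathcal W(n,d)$.
\end{assumption}

\begin{assumption}\label{ass:S}
All $\sigma_i$ belong to $[0,1)$, and at least two of them are positive. The agents are numbered so that $\sigma_n=\sigma_M$.
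\end{assumption}

A single positive immunity leads to exact consensus, which is why that case is excluded. To treat all values of $\sigma_M$ at once we use the odds $s_i=\sigma_i/(1-\sigma_i)$, and set
\[
s=s_n\,,\qquad p_i=\frac{s_i}{s}\,,\qquad P=\diag(p_1,\dots,p_n)\,,\qquad \bar p=\frac1N\sum_{i=1}^Np_i\,,\qquad \ell=\ln\frac1{\bar p}\ge0\,.
\]
If $\sigma_M\to0$ with $\tilde\Sigma$ fixed, then $s/\sigma_M\to1$ and $\ell\to\tilde\ell$. With $L=I-W$ we have $I-(I-\Sigma)W=(I-\Sigma)(L+sP)$, so
\begin{equation}\label{eq:H}
H=(L+sP)^{-1}sP\,.
\end{equation}
This matrix is row stochastic, and $2\Delta$ is the largest $1$-norm distance between two of its rows.

The nonzero eigenvalues $\mu_1,\dots,\mu_N$ of $L$ satisfy $\re\mu_k>0$ and $|\mu_k|\ge d$. Define
\[
\Pi=\one\alpha^T,\qquad \kappa=\prod_{k=1}^N\mu_k>0\,,\qquad \chi(z)=\prod_{k=1}^N\Big(1+\frac z{\mu_k}\Big)\,.
\]
Then $\det(L+zI)=\kappa z\chi(z)$ and $\adj L=\kappa\Pi$. For $\gamma>0$, the matrix $R_\gamma=\gamma(\gamma I+L)^{-1}$ is positive and row stochastic, with left Perron vector $\alpha^T$. Its non-Perron eigenvalues have modulus at most $\gamma/\sqrt{\gamma^2+d^2}$.

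We need three classical results. The first is the matrix-forest theorem~\cite{Chaiken,Chebotarev}. Let $Z=\diag(z_1,\dots,z_n)$, and consider the spanning forests of the graph of $W$ whose arcs point towards the roots. Give each forest the product of its arc weights and of the variables $z_k$ of its roots. Then $\det(L+Z)$ is the sum of these products. The entry $\adj(L+Z)_{ij}$ is the sum over the forests in which $i$ lies in a tree rooted at $j$, with the factor $z_j$ omitted. Hence all these polynomials have nonnegative coefficients and degree at most one in each variable, and $\adj(L+Z)_{ij}\le\adj(L+Z)_{jj}$ when $Z\ge0$.

In particular, $\|\adj(L+zI)\|\le\|\adj(L+|z|I)\|=\kappa\chi(|z|)$. The function
\[
F(z)=z(L+zI)^{-1}=\frac{\adj(L+zI)}{\kappa\chi(z)}
\]
is holomorphic for $|z|<d$, and it satisfies
\begin{equation}\label{eq:F}
\|F(z)\|\le3^N\quad\text{if }|z|\le d/2\,,\qquad\qquad \|F(z)\|\le\frac{|z|}{\re z}\quad\text{if }\re z>0\,.
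\end{equation}
The second bound comes from the Neumann series.

The second result is Schinzel's inequality~\cite{Schinzel}. For a real square matrix $A=(a_{ij})$,
\begin{equation}\label{eq:Schinzel}
|\det A|\le\prod_i\max\Big\{\sum_{j:\,a_{ij}>0}a_{ij}\,,\ \sum_{j:\,a_{ij}<0}|a_{ij}|\Big\}\,.
\end{equation}

The third is the two-constants theorem~\cite[Sec.~4.3]{Ransford}. Let $\Phi$ be holomorphic near a closed quarter disc with vertex $z_0$ and radius $r_0$. If $\|\Phi\|\le A$ on the two radii and $\|\Phi\|\le AB$ on the arc, with $B\ge1$, then in the quarter disc
\begin{equation}\label{eq:two}
\|\Phi(z)\|\le A\,B^{2|z-z_0|^2/r_0^2}\,.
\end{equation}
Indeed, $w=(z-z_0)^2/r_0^2$ maps the domain to a unit half disc, where the arc has harmonic measure at most $(4/\pi)\arctan|w|\le2|w|$.

We now introduce the polynomials that control the disagreement. Let
\[
q=\alpha^TP\one\,,\qquad \delta=\frac{d}{8(1+\ell)N}\,,\qquad g(t)=\frac{\det(L+tP)}{\kappa qt}\,,\qquad h(t)=\frac{\det(L+\delta I+tP)}{\kappa\delta}=\sum_{k\ge0}a_kt^k,
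\]
and let $h_2(t)=\sum_{k\ge2}a_kt^k$. Both $g$ and $h$ are polynomials with nonnegative coefficients, and $g(0)=1$.

\begin{lemma}\label{lem:gh}
Under Assumptions~\ref{ass:W} and~\ref{ass:S}, $\Delta\le1-1/g(s)$. Moreover, for every $t>0$,
\[
g(t)\le h(t)\qquad\text{and}\qquad g(t)-1\le\frac{\delta\,h_2(t)}{qt}\,.
\]
\end{lemma}
\begin{proof}
Since $\adj(L+sP)\ge\adj L=\kappa\Pi$, equation~\eqref{eq:H} gives $H\ge\one\alpha^TP/(q\,g(s))$. The right side has identical rows, each with sum $1/g(s)$. This proves the first claim.

Let $G=(L+tP)^{-1}$. From $\alpha^T=t\alpha^TPG$ and $G_{ij}\le G_{jj}$ we get $\alpha_j\le tqG_{jj}$, and so $\tr G\ge1/(tq)$. Keeping only the term linear in $\delta$,
\[
\det(L+tP+\delta I)\ge\delta\det(L+tP)\tr G\ge\kappa\delta\,g(t)\,,
\]
which is the second claim. The third holds because the coefficient of $t^k$ in $\det(L+tP)$ is at most $\kappa\delta a_k$.
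\end{proof}

The last lemma of this section shows that $h$ is almost affine when $\bar p$ is small. It uses the standard expansion of a log-determinant over closed walks (see, e.g.,~\cite{LeJan}).

\begin{lemma}\label{lem:coef}
Under Assumptions~\ref{ass:W} and~\ref{ass:S}, $a_0\le e^{1/(8(1+\ell))}$, and $a_k\le7\bar p^{\,k-1}\delta^{-k}$ for $k\ge1$. Consequently
\begin{equation}\label{eq:h2}
h_2(t)\le14\,\bar p\,(t/\delta)^2\qquad\text{if }0\le\bar pt\le\delta/2\,.
\end{equation}
\end{lemma}
\begin{proof}
First, $a_0=\chi(\delta)\le e^{N\delta/d}$, as claimed. Put
\[
\theta=\min\{1,N\bar p\}\,,\qquad m=\max\{1,N\bar p\}\,,\qquad Q=\diag(p_1/\theta,\dots,p_N/\theta,1)\,.
\]
Then $0\le Q\le I$ and $\tr Q=1+m\le2m$. Let $\gamma=d/2$ and $t_0=d/(8(1+\ell)m)$, so that $\delta\le t_0\le\gamma/4$. Let also
\[
R=R_\gamma\,,\qquad u=t_0/\gamma\,,\qquad \zeta=1-\delta/\gamma\,,\qquad Y=\zeta I-uQ\,.
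\]
The diagonal entries of $Y$ lie in $[\zeta-u,\zeta]\subset(0,1)$, and $L+\delta I+t_0Q=(\gamma I+L)(I-RY)$. Therefore
\begin{equation}\label{eq:loops}
\ln\frac{\det(L+\delta I+t_0Q)}{\det(L+\delta I)}=\sum_{k\ge1}\frac{D_k}k\,,\qquad D_k=\zeta^k\tr R^k-\tr(RY)^k.
\end{equation}
A closed walk $i_1,\dots,i_k$ contributes to $D_k$ its weight in $R$ multiplied by $\zeta^k-\prod_j(\zeta-uQ_{i_ji_j})$. This factor is at most $u\sum_jQ_{i_ji_j}$, and also at most $\zeta^k-(\zeta-u)^k\le ku$. Since $\tr R^k\le1+N2^{-k}$, we obtain the two bounds
\[
\frac{D_k}k\le u\tr(QR^k)\le2um\,,\qquad\qquad \frac{D_k}k\le\frac{\zeta^k-(\zeta-u)^k}k+uN2^{-k}.
\]
Use the first for $k\le b=\lceil2\ell\rceil$ and the second for $k>b$. As $N2^{-b}\le N\bar p\le m$, the sum in~\eqref{eq:loops} is at most
\[
um(2b+1)+\ln\frac{1-\zeta+u}{1-\zeta}\le1+\ln\Big(1+\frac{t_0}\delta\Big)\,.
\]
Hence the polynomial $h_Q(t)=\det(L+\delta I+tQ)/(\kappa\delta)$ satisfies $h_Q(t_0)\le2e^{9/8}t_0/\delta\le7t_0/\delta$. Its $k$-th coefficient is thus at most $7t_0^{1-k}/\delta$.

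Every monomial of degree $k$ in $\det(L+\delta I+Z)$ contains at least $k-1$ of the variables $z_1,\dots,z_N$. So $a_k$ is at most $\theta^{k-1}$ times the $k$-th coefficient of $h_Q$. Since $\theta/t_0=\bar p/\delta$, the bound on $a_k$ follows. Summing a geometric series gives~\eqref{eq:h2}.
\end{proof}

\section{Main results}\label{sec:main}
An informal argument, not used in the proofs, explains the logarithm. Suppose that all non-Perron eigenvalues are zero, so that $W^N=\Pi$, and let agent $n$ have self-weight $\beta$. This agent can keep a distance of about $s/(1-\beta)$ from the others, provided that it does not dictate their opinion. By~\eqref{eq:Pironti}, this asks for $\alpha_n\lesssim\bar p$ if the other $\alpha_i$ are equal. But $\alpha_n=(W^N)_{nn}\ge\beta^N$, so the best one can hope for is $1-\beta\approx\ell/N$.

Our networks achieve $\alpha_n=\beta^N$. We define them by prescribing their action on a nested family of probability vectors, in the spirit of the duality of Diaconis and Fill~\cite{Diaconis}.

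\begin{lemma}\label{lem:example}
For every $n\ge2$, $d\in(0,1]$ and $\beta\in(0,1)$ there is a matrix $W_\beta\in\mathcal W(n,d)$ whose non-Perron eigenvalues all equal $1-d$, with $\alpha_n=\beta^N$ and $\alpha_1=\dots=\alpha_N$, and with the following property. For every $\Sigma$ satisfying Assumption~\ref{ass:S},
\begin{equation}\label{eq:lower}
\Delta(W_\beta,\Sigma)\ge\frac{x_\beta}{1+x_\beta}\,,\qquad x_\beta=\frac{s}{d(1-\beta)(1+\omega)}\,,\qquad \omega=\frac{\beta^N}{(1-\beta^N)\bar p}\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $u_k=e_1+\dots+e_k$ and $c_k=(1-\beta^k)/k=\int_\beta^1t^{k-1}dt$. The probability vectors
\[
\nu_0=e_n\,,\qquad \nu_k=\beta^ke_n+c_ku_k\quad(1\le k\le N)
\]
form a basis of $\mathbb{R}^n$. Define $V$ by $\nu_k^TV=\nu_{k+1}^T$ for $k<N$ and $\nu_N^TV=\nu_N^T$. Testing on this basis gives $V\one=\one$ and $V^N=\one\nu_N^T$.

We check that $V\ge0$. Its last row is $\nu_1^T=\beta e_n^T+(1-\beta)e_1^T$. Put $r_k=c_{k+1}/c_k$ and $b_k=(1-\beta)\beta^k/c_k$. Since $u_k=(\nu_k-\beta^k\nu_0)/c_k$, the partial sums of the first $N$ rows are
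\[
u_k^TV=r_ku_{k+1}^T-b_ke_1^T\quad(k<N)\,,\qquad u_N^TV=u_N^T-b_Ne_1^T+b_Ne_n^T\,.
\]
The integral formula and the Cauchy-Schwarz inequality show that $r_k$ is nondecreasing and less than $1$. The sequence $b_k$ decreases, because $c_k/\beta^{k-1}=\int_\beta^1(t/\beta)^{k-1}dt$ increases. Also $b_1=\beta<(1+\beta)/2=r_1$. Therefore $0\le u_1^TV\le\dots\le u_N^TV$, and $V\ge0$.

As $V^N=\one\nu_N^T>0$, the matrix $V$ is irreducible and its non-Perron eigenvalues are zero. We take $W_\beta=(1-d)I+dV$, for which $\alpha=\nu_N$.

Choose $y_0=e_n$, so that $L\bar y=sP(e_n-\bar y)$, and let $\bar y_{\min}=\min_i\bar y_i$. The last row of this equation and its product with $\alpha^T$ give, respectively,
\begin{align*}
s(1-\bar y_n)&=d(1-\beta)(\bar y_n-\bar y_1)\le d(1-\beta)\Delta\,,\\
\beta^N(1-\bar y_n)&=c_N\sum_{i=1}^Np_i\bar y_i\ge(1-\beta^N)\,\bar p\,\bar y_{\min}\,.
\end{align*}
Hence $1=(\bar y_n-\bar y_{\min})+(1-\bar y_n)+\bar y_{\min}\le\Delta+(1+\omega)(1-\bar y_n)\le\Delta(1+1/x_\beta)$.
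\end{proof}

For the upper bound we need a substitute for $\alpha_n\ge\beta^N$ that holds in all of $\mathcal W(n,d)$. It is Lemma~\ref{lem:harnack} below. The next estimate serves only to obtain its sharp exponent, and is not needed for part (a) of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:adj}
Fix $\varrho\in(0,1)$ and $\epsilon>0$. There is $r_0>0$ such that
\[
\|\adj(L-rI)\|\le\kappa\,e^{\epsilon rn+o(n)}\qquad(n\to\infty)\,,
\]
uniformly over $0\le r\le r_0$ and over the irreducible row stochastic matrices $W$ whose non-Perron eigenvalues have modulus at most $\varrho$.
\end{lemma}
\begin{proof}
Let $\eta=n^{-1/3}$ and $G=(L+\eta I)^{-1}=\sum_{t\ge0}(1+\eta)^{-t-1}W^t$. For an integer $b\ge1$, let $G'$ be the part of this series with $t>b$, and put
\[
f_k=G'_{kk}\,,\qquad \psi_k=\sum_{t=0}^b(W^t)_{kk}\in[1,b+1]\,.
\]
Then $G_{kk}\le\psi_k+f_k$ and $\sum_kf_k^2\le\tr(G')^2\le\eta^{-2}+n\varrho^{2b}/(1-\varrho)^2$. We can therefore fix $b=b(\varrho,\epsilon)$ so that, for large $n$,
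\begin{equation}\label{eq:fk}
\sum_k(2f_k+f_k^2)\le\epsilon n\,.
\end{equation}

Fix $i,j$ and $r\le1/(b+1)$. We replace the shift $rI$ by a sparse random one. Form a set $S$ by including each $k\notin\{i,j\}$ independently with probability $r\psi_k$. Let $T=S\cup\{i,j\}$, and let $U$ be its complement. Define $Z$ by $z_k=1/\psi_k$ on $S$, $z_i=z_j=r$, and $z_k=0$ on $U$. The $z_k$ are independent with mean $r$, and the adjugate is affine in each of them. So, by the block inversion formula,
\begin{equation}\label{eq:schur}
\adj(L-rI)_{ij}=\EE\,\adj(L-Z)_{ij}=\EE\big[\det L_{UU}\,\adj(I-\hat W-Z_{TT})_{ij}\big]\,,
\end{equation}
where $\hat W=W_{TT}+W_{TU}L_{UU}^{-1}W_{UT}$ is the row stochastic matrix of the chain watched on $T$.

For $k\in T$, let $\tilde\psi_k\in[1,\psi_k]$ be the weight of the closed walks from $k$, of length at most $b$, that avoid $T\setminus\{k\}$. Without the restriction on the length, this weight would be $\sum_{t\ge0}(\hat W_{kk})^t$. Thus $1-\hat W_{kk}\le1/\tilde\psi_k$. In row $k$ of $I-\hat W-Z_{TT}$, both sums appearing in~\eqref{eq:Schinzel} are at most $\max\{1-\hat W_{kk},z_k\}\le1/\tilde\psi_k$. Deleting a column does not increase them, so
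\[
|\adj(I-\hat W-Z_{TT})_{ij}|\le\prod_{k\in S}\tilde\psi_k^{-1}.
\]
Deleting the index $k$ from a principal submatrix of $L+\eta I$ multiplies its determinant by the $k$-th diagonal entry of its inverse. By the Neumann series, this entry is at most $G_{kk}$. Hence
\[
0<\det L_{UU}\le\det(L+\eta I)_{UU}\le\det(L+\eta I)\prod_{k\in T}G_{kk}\,.
\]
Since $\det(L+\eta I)\le\kappa e^{n\eta/(1-\varrho)}$ and $G_{ii},G_{jj}\le1/\eta$, equation~\eqref{eq:schur} yields
\begin{equation}\label{eq:mean}
|\adj(L-rI)_{ij}|\le\kappa\,e^{o(n)}\,\EE\prod_{k\in S}\Big(1+\frac{f_k}{\psi_k}\Big)\frac{\psi_k}{\tilde\psi_k}\,.
\end{equation}

It remains to bound this mean. By independence and~\eqref{eq:fk},
\[
\EE\prod_{k\in S}(1+f_k/\psi_k)^2\le e^{\epsilon rn}.
\]
Let $m_{kl}=\sum_{t,t'=1}^b(W^t)_{kl}(W^{t'})_{lk}$, so that $\sum_km_{kl}\le b^2$. For $k\in S$, the difference $\psi_k-\tilde\psi_k$ is at most $b$, and at most $\sum_{l\in T\setminus\{k\}}m_{kl}$. Put $\xi_k=\min\{b,\sum_{l\in S,\,l<k}m_{kl}\}$, and define $\xi_k'$ in the same way with $l>k$. Then
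\[
\psi_k/\tilde\psi_k\le1+\psi_k-\tilde\psi_k\le(1+m_{ki}+m_{kj})(1+\xi_k)(1+\xi_k')\,.
\]
So $\prod_{k\in S}\psi_k/\tilde\psi_k\le e^{2b^2}XX'$, where $X=\prod_{k\in S}(1+\xi_k)$ and $X'=\prod_{k\in S}(1+\xi_k')$.

Reveal $S$ in increasing order of the indices. Then $\xi_k$ is known before step $k$. The factor contributed to $X^8$ at that step has conditional mean at most $1+r\psi_k((1+\xi_k)^8-1)\le e^{C_1r\xi_k}$, where $C_1$ depends only on $b$. Hence $\EE[X^8e^{-C_1r\sum_k\xi_k}]\le1$. As $\sum_k\xi_k\le b^2|S|$, the Cauchy-Schwarz inequality gives
\[
\EE X^4\le\big(\EE\,e^{C_1rb^2|S|}\big)^{1/2}\le\exp\big(nr(b+1)(e^{C_1rb^2}-1)\big)\le e^{C_2r^2n},
\]
where $C_2$ depends only on $b$. The decreasing order gives the same bound for $X'$. By H\"older's inequality with exponents $2,4,4$, the mean in~\eqref{eq:mean} is at most $\exp(2b^2+\epsilon rn/2+C_2r^2n/2)$. Take $r_0=\min\{1/(b+1),\epsilon/C_2\}$ and sum over $j$.
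\end{proof}

\begin{lemma}\label{lem:harnack}
Let Assumption~\ref{ass:W} hold, and let a vector $v\ge0$ and a scalar $\phi\ge0$ satisfy $Lv\le\phi v$. Then
\begin{equation}\label{eq:harnack}
\max_iv_i\le2\,e^{\Theta N\phi/d}\,\alpha^Tv
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $\Theta=42$ and $\phi\le d/18$;
\item[(ii)] $\Theta>1$, $n\ge n_0$ and $\phi\le c_0d$, where $n_0$ and $c_0>0$ depend only on $\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\max_iv_i=1$. For every $\gamma>0$ we have $(\gamma I+L)v\le(\gamma+\phi)v$, and so $v\le(1+\phi/\gamma)R_\gamma v$. Iterating,
\begin{equation}\label{eq:iter}
1\le(1+\phi/\gamma)^k\,\alpha^Tv+(1+\phi/\gamma)^k\,\|R_\gamma^k-\Pi\|\,.
\end{equation}
We will make the last term at most $1/2$. Bounds on such powers in terms of the eigenvalues alone are developed in~\cite{Szehr}; we derive the ones we need directly.

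For $0<r\le\gamma\le d/6$, the circle $\mathcal C=\{|z-\gamma|=\gamma+r\}$ lies in $r\le|z|\le3\gamma\le d/2$. Inside it, the function $(\gamma/(\gamma-z))^k(L+zI)^{-1}$, $k\ge1$, has poles only at $0$ and $\gamma$, with residues $\Pi$ and $-R_\gamma^k$. Therefore
\begin{equation}\label{eq:cauchy}
\|R_\gamma^k-\Pi\|\le(1+\gamma/r)\,(1+r/\gamma)^{-k}\max_{z\in\mathcal C}\|F(z)\|\,.
\end{equation}

(i) Take $r=\gamma=d/6$ and $k=7N$. By~\eqref{eq:F} and~\eqref{eq:cauchy}, the last term of~\eqref{eq:iter} is at most $2\cdot3^N(2/3)^{7N}<1/2$. Since $(1+\phi/\gamma)^k\le e^{42N\phi/d}$, inequality~\eqref{eq:harnack} follows.

(ii) Choose $\epsilon\in(0,1/5]$ with $(1+\epsilon)(1+6\epsilon)\le\Theta$. The hypotheses remain true, with the same $v$ and $\alpha$, if we replace
\[
(W,\ d,\ \phi)\qquad\text{by}\qquad\big(R_{d/\epsilon},\ \epsilon/(1+\epsilon),\ \epsilon\phi/d\big)\,.
\]
Indeed, $|\mu_k/(d/\epsilon+\mu_k)|\ge\epsilon/(1+\epsilon)$ and $v\le(1+\epsilon\phi/d)R_{d/\epsilon}v$. The replacement multiplies $\phi/d$ by $1+\epsilon$. It thus suffices to prove~\eqref{eq:harnack} with $1+6\epsilon$ in place of $\Theta$, when $d=\epsilon/(1+\epsilon)$ and the non-Perron eigenvalues have modulus at most $(1+\epsilon^2)^{-1/2}$. All constants below depend only on $\epsilon$, and $n$ is large.

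Let $\tau=(1+2\epsilon)N/d$. By Lemma~\ref{lem:adj} and $|\chi(-r)|\ge(1-r/d)^N$, there is $r_0\in(0,d/4]$ such that $\|F(-r)\|\le e^{\tau r+o(n)}$ for $0\le r\le r_0$. The real axis divides the half disc $\{|z-1/n|\le r_0,\ \re z\le1/n\}$ into two quarter discs. By the last estimate and~\eqref{eq:F}, the function $e^{\tau z}F(z)$ has norm at most $e^{o(n)}$ on their radii, and at most $3^Ne^{o(n)}$ on their arcs. So~\eqref{eq:two} gives, in the half disc,
\begin{equation}\label{eq:PL}
\|F(z)\|\le\exp\big(-\tau\re z+3N|z-1/n|^2/r_0^2+o(n)\big)\,.
\end{equation}

Now take $\gamma=\epsilon^2r_0^2/48$ and $r=\epsilon\gamma$. On $\mathcal C$ we have $\re z\ge-r$ and $|z-1/n|\le4\gamma\le r_0$. Using~\eqref{eq:PL} where $\re z\le1/n$, and~\eqref{eq:F} elsewhere, we find
\[
\max_{z\in\mathcal C}\|F(z)\|\le\exp\big((1+3\epsilon)\epsilon\gamma N/d+o(n)\big)\,.
\]
Let $k=\lceil(1+5\epsilon)\gamma N/d\rceil$. Since $(1+5\epsilon)\ln(1+\epsilon)\ge(1+4\epsilon)\epsilon$, inequality~\eqref{eq:cauchy} gives
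\[
\|R_\gamma^k-\Pi\|\le\exp\big(-\epsilon^2\gamma N/d+o(n)\big)\,.
\]
If $\phi\le\epsilon^2\gamma/3$, then $(1+\phi/\gamma)^k\le e^{(1+6\epsilon)N\phi/d}\le\exp(\tfrac34\epsilon^2\gamma N/d)$. The last term of~\eqref{eq:iter} is therefore at most $1/2$ for large $n$, which completes the proof.
\end{proof}

We can now state the main result. Let
\[
\Delta^*(n,d,\Sigma)=\sup_{W\in\mathcal W(n,d)}\Delta(W,\Sigma)\,,\qquad\qquad x=\frac sd\Big(1+\frac{N}{1+\ell}\Big)\,.
\]

\begin{theorem}\label{thm:main}
Let $n\ge2$, $d\in(0,1]$, and let $\Sigma$ satisfy Assumption~\ref{ass:S}.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that
\[
\frac14\,\frac x{1+x}\le\Delta^*(n,d,\Sigma)\le C\,\frac x{1+x}\,.
\]
\item[(b)] Along every sequence of such triples $(n,d,\Sigma)$ with $\ell\to\infty$ and $\ell/n\to0$,
\[
\Delta^*(n,d,\Sigma)=(1+o(1))\,\frac x{1+x}\,.
\]
\end{enumerate}
Both lower bounds are achieved by the matrices $W_\beta$.
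\end{theorem}
\begin{proof}
\emph{Lower bounds.} In~\eqref{eq:lower}, any prescribed $\omega>0$ is obtained by taking $\beta=e^{-a/N}$ with $a=\ln(1+e^\ell/\omega)$. Since $1/(1-e^{-t})\ge1/2+1/t$ for $t>0$,
\[
x_\beta\ge\frac{s}{d(1+\omega)}\Big(\frac12+\frac Na\Big)\,.
\]
For $\omega=1$ we have $a\le1+\ell$, so $x_\beta\ge x/4$. In case (b), $\omega=1/\ell$ gives $a=\ell+\bigO(\ln\ell)$, so $x_\beta\ge(1-o(1))x$. Finally, $x_\beta\ge cx$ with $0<c\le1$ implies $x_\beta/(1+x_\beta)\ge cx/(1+x)$.

\emph{Upper bounds.} Let $W\in\mathcal W(n,d)$ and $t_*=s/x$. Then
\begin{equation}\label{eq:tstar}
t_*\le d\,,\qquad t_*\le\frac{(1+\ell)d}{N}=8(1+\ell)^2\delta\,.
\end{equation}
Fix $\epsilon\in(0,1/2]$ and $\Theta>1$, and suppose that Lemma~\ref{lem:harnack} applies with this $\Theta$ and with $\phi=(1-\epsilon)t_*/\Theta$. We claim that there is $\ell_0$, depending only on $\epsilon$ and $\Theta$, such that
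\begin{equation}\label{eq:claim}
\Delta\le C_*\,\frac x{1+x}\quad\text{if }\ell\ge\ell_0\,,\qquad\text{where }C_*=\frac\Theta{1-\epsilon}+\epsilon\,.
\end{equation}

Set $t=t_*/\epsilon$. Since $\bar p=e^{-\ell}$, inequality~\eqref{eq:tstar} shows that~\eqref{eq:h2} applies for large $\ell$, and that $h_2(\phi)\le h_2(t)\to0$ as $\ell\to\infty$, uniformly in the other data. We first prove that, for large $\ell$,
\begin{equation}\label{eq:gt}
g(t)-1\le C_*/\epsilon\,.
\end{equation}
If $q\ge112(1+\ell)^2\bar p$, then Lemma~\ref{lem:gh}, \eqref{eq:h2} and~\eqref{eq:tstar} give $g(t)-1\le14\bar pt/(q\delta)\le1/\epsilon$.

Suppose instead that $q<112(1+\ell)^2\bar p$. Let $1+\lambda$, with $\lambda\ge0$, be the Perron root of $W+\phi P$, and let $v>0$ be its right eigenvector with $\max_iv_i=1$. Then
\[
Lv=\phi Pv-\lambda v\le\phi v\,,\qquad \lambda\,\alpha^Tv=\phi\,\alpha^TPv\le\phi q\,.
\]
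By Lemma~\ref{lem:harnack} and~\eqref{eq:tstar},
\[
\frac\lambda\delta\le\frac{2\phi q}\delta\,e^{(1-\epsilon)(1+\ell)}\le1792\,(1+\ell)^4e^{1-\epsilon\ell}<1
\]
for large $\ell$. The spectral radius of $W+\phi P$ is then less than $1+\delta$, so $\det(L+\delta I-\phi P)>0$. This says that $h(-\phi)>0$, which implies $a_1\phi\le a_0+h_2(\phi)$. By Lemma~\ref{lem:gh},
\[
g(t)-1\le h(t)-1\le(a_0-1)+\big(a_0+h_2(\phi)\big)\frac t\phi+h_2(t)\,.
\]
Here $t/\phi=\Theta/(\epsilon(1-\epsilon))$ is fixed, and $a_0\le e^{1/(8(1+\ell))}$. For large $\ell$ the right side is at most $t/\phi+1=C_*/\epsilon$. This proves~\eqref{eq:gt}.

The quotient $(g(z)-1)/z$ is nondecreasing for $z>0$. If $x\le1/\epsilon$, that is $s\le t$, then~\eqref{eq:gt} gives $g(s)\le1+C_*x$. By Lemma~\ref{lem:gh}, $\Delta\le C_*x/(1+C_*x)\le C_*x/(1+x)$. If $x>1/\epsilon$, then $\Delta\le1\le(1+\epsilon)x/(1+x)$. So~\eqref{eq:claim} holds.

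For (b), take $\Theta=1+\epsilon$. Since $n\to\infty$ and $\phi/d\le(1+\ell)/N\to0$, case (ii) of Lemma~\ref{lem:harnack} eventually applies. As $C_*\to1$ when $\epsilon\to0$, part (b) follows.

For (a), take $\epsilon=1/2$ and $\Theta=42$. Then $\phi\le d/84$, so case (i) applies, and~\eqref{eq:claim} covers all $\ell$ above an absolute constant $\ell_0$. For $\ell<\ell_0$, Lemmas~\ref{lem:gh} and~\ref{lem:coef} give $g(\delta/2)\le h(\delta/2)\le9$. Hence $\Delta\le g(s)-1\le16s/\delta$ when $s\le\delta/2$, and $\Delta\le16s/\delta$ is trivial otherwise. By~\eqref{eq:tstar},
\[
\Delta\le\min\{1,\,128(1+\ell_0)^2x\}\le\big(1+128(1+\ell_0)^2\big)\frac x{1+x}\,.\qedhere
\]
\end{proof}

The theorem gives the best constant in the quasi-consensus condition of~\cite[Corollary~1]{Pironti}, and the worst size of the remainder in~\eqref{eq:Pironti}.

\begin{corollary}\label{cor:M}
Let $d\in(0,1]$, and let $\tilde\Sigma\ge0$ be diagonal, with largest entry $1$ and $\tr\tilde\Sigma>1$. Define
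\[
M^*=\sup_{W\in\mathcal W(n,d)}\ \limsup_{\sigma_M\to0^+}\frac{\Delta(W,\sigma_M\tilde\Sigma)}{\sigma_M}\,.
\]
The ratio of $M^*$ to the expression~\eqref{eq:law} lies in $[1/4,C]$. It tends to $1$ when $\tilde\ell\to\infty$ and $\tilde\ell/n\to0$.
\end{corollary}
\begin{proof}
As $\sigma_M\to0$, the ratio $x/\sigma_M$ tends to~\eqref{eq:law}. The upper bounds of Theorem~\ref{thm:main} are uniform in $\sigma_M$, so they pass to the limit. For the lower bounds, choose $\beta$ as in its proof with $\tilde\ell$ in place of $\ell$. Then $W_\beta$ does not depend on $\sigma_M$, and we can let $\sigma_M\to0$ in~\eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:H}
For $d\in(0,1]$ and under Assumption~\ref{ass:S}, the maximum row sum norm of the remainder satisfies
\[
\frac14\,\frac x{1+x}\le\sup_{W\in\mathcal W(n,d)}\|H-\bar H\|\le(2C+2)\frac x{1+x}\,.
\]
\end{corollary}
\begin{proof}
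All rows of $\bar H$ equal one probability vector $\bar\pi^T$, so $\Delta\le\|H-\bar H\|$. The probability vector $\pi^T=\alpha^TP/q$ satisfies $\pi^TH=\pi^T$, as noted in~\cite[Lemma~3]{Pironti}; this follows from $s\alpha^TP(L+sP)^{-1}=\alpha^T$. So $\pi^T$ is a convex combination of the rows of $H$, and $\|H-\one\pi^T\|\le2\Delta$. From $\sigma_i\le s_i\le\sigma_i/(1-\sigma_M)$ we get $\pi\ge(1-\sigma_M)\bar\pi$, and hence $\|\one\pi^T-\bar H\|\le2\sigma_M$. Since $\sigma_M=s/(1+s)\le x/(1+x)$, the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:iso}
For equal immunities the worst case is exactly $\Delta^*=1-(1+s/d)^{-N}$, and $M^*=N/d$. Indeed, $P=I$ gives $g=\chi$, so the upper bound is Lemma~\ref{lem:gh}. For $W_\beta$ we have $H=\frac s{s+d}\sum_{k\ge0}(\frac d{s+d})^kV^k$. Since $e_1=(\nu_1-\beta\nu_0)/(1-\beta)$, the difference $(V^k)_{nn}-(V^k)_{1n}$ equals $\beta^k$ for $k<N$ and $0$ for $k\ge N$. Letting $\beta\to1$ in $H_{nn}-H_{1n}$ gives the lower bound.
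\end{remark}

\begin{remark}
Large disagreement does not require unequal weights $\alpha_i$. Let $m\ge2$ agents have immunity $\sigma_M$, and let the others have none. For $\beta^N=1/n$ the matrix $W_\beta$ is doubly stochastic, $\omega=1/(m-1)$, and
\[
x_\beta\ge\frac{m-1}m\,\frac{sN}{d\ln n}\,.
\]
So doubly stochastic networks come within a factor $2+o(1)$ of the worst case when $m=2$ and $n\to\infty$. They attain it asymptotically when $m\to\infty$ and $\ln m=o(\ln n)$.
\end{remark}

\section{Numerical example}\label{sec:num}
For $n=4$, $d=1$ and $\beta=1/2$, the construction of Lemma~\ref{lem:example} gives
\[
W_\beta=\begin{pmatrix}
1/4&3/4&0&0\\
7/36&1/36&7/9&0\\
43/126&2/9&2/9&3/14\\
1/2&0&0&1/2
\end{pmatrix},\qquad
\alpha^T=\frac1{24}\begin{pmatrix}7&7&7&3\end{pmatrix}.
\]
Its eigenvalues are $1,0,0,0$. With $\Sigma=0$, which is the DeGroot model~\cite{DeGroot}, the agents agree exactly after three steps.

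Now let $n$ be arbitrary and $d=1$. Give agents $1$ and $n$ the immunity $\sigma_M$, and the others none, so that $\ell=\ln N$. Every final opinion lies between those of agents $1$ and $n$, and the inequalities in the last step of the proof of Lemma~\ref{lem:example} become equalities. Hence $\Delta=x_\beta/(1+x_\beta)$. Table~\ref{tab:tab1} evaluates this formula for $\beta^N=1/(1+10N)$, that is, $\omega=0.1$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Two stubborn agents on the network $W_\beta$, with $d=1$ and $\omega=0.1$.}
\label{tab:tab1}
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & $\lim_{\sigma_M\to0}\Delta/\sigma_M$ & Expression~\eqref{eq:law} & $\Delta$ for $\sigma_M=10^{-3}$\\ \hline
$10^2$ & $13.6$ & $18.8$ & $0.013$\\ \hline
$10^3$ & $99.2$ & $127$ & $0.090$\\ \hline
$10^4$ & $790$ & $980$ & $0.44$\\ \hline
$10^6$ & $5.64\times10^4$ & $6.75\times10^4$ & $0.98$\\ \hline
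\end{tabular}
\end{table}

In the third row, every non-Perron eigenvalue is zero, two agents have susceptibility $0.999$, and all the others have susceptibility $1$. The final opinions can still differ by $0.44$.

\section{Conclusion}\label{sec:concl}
We determined, up to absolute factors, the largest steady state disagreement of the FJ model over irreducible networks of $n$ agents with eigenvalue gap at least $d\in(0,1]$. The result covers all immunities in $[0,1)$ of which at least two are positive. To this accuracy, their direction matters only through the logarithm $\ell$. When $\ell\to\infty$ and $\ell=o(n)$ we also found the leading constant, and the networks $W_\beta$ are asymptotically the worst ones. Outside this range we have not determined the leading constant, except for equal immunities.

\end{document}
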